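# A SCALED VARIABLE METRIC METHOD FOR CONVEX MINIMIZATION WITH $O(n\log(1/\varepsilon))$ RANK ONE UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic method is described which minimizes any convex function of $n$ variables over a cube, to relative accuracy $\varepsilon$, in $O(n\log(2/\varepsilon))$ cycles. A cycle uses at most one subgradient, at most one rank one update and $O(n^2)$ operations of exact real arithmetic. The number of subgradients is optimal up to a constant factor. To our knowledge, a comparable total amount of work had been reached only by randomized methods. The bound extends to convex feasibility problems and monotone variational inequalities. A version for unconstrained problems carries a second matrix. It converges linearly for every convex function with a minimizer, and superlinearly if the Hessian is positive definite and Lipschitz continuous near the minimizer. The constants in the complexity bounds are absolute but very large.

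AMS (MOS) Subject Classification: 90C25, 90C53, 90C60.

Key Words: Convex minimization, variable metric method, cutting plane method, global convergence, superlinear convergence.

## 1. Introduction

A variable metric method minimizes a function $F(x)$ of $n$ variables by means of a quadratic model whose matrix is changed by a term of low rank in each cycle. A cycle therefore requires only $O(n^2)$ operations. The classical formulas choose this term so that the quasi-Newton equation holds. Ritter [11] replaced that equation by a least squares compromise and suggested that relaxing it might be an advantage. This leads to the question of how fast the global convergence can be if the equation is given up and only the cheap cycle is retained. There is much room for improvement. The global rates in [5], [12] for the Broyden-Fletcher-Goldfarb-Shanno (BFGS) method deteriorate with the condition number, and for a nonsmooth convex function that method can converge to a point which is not a minimizer [15].

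We show that the best order of convergence permitted by the available information can be attained. For every convex function and every cube $C$, our method finds a point $\bar x\in C$ with

$$F(\bar x)-\min_C F\le\varepsilon\,\bigl(\max_C F-\min_C F\bigr)$$

in $O(n\log(2/\varepsilon))$ cycles and $O(n^3\log(2/\varepsilon))$ operations, not counting the evaluation of subgradients (Theorem 2). For $\varepsilon$ below an absolute constant, every deterministic method needs at least a constant multiple of $n\log(1/\varepsilon)$ evaluations in the worst case [10]. The underlying result, Theorem 1, concerns arbitrary cutting planes. Given a separation oracle for a convex subset of a cube of side $2R$, and $0<\rho\le R$, the method finds a point of the set or shows that it contains no ball of radius $\rho$. This takes $O(n\log(2R/\rho))$ cycles.

The matrix of our model is a sum of $O(n)$ terms $v_iv_i'$, where the $v_i$ are scaled normals of cutting planes. In barrier methods the scale factors are determined by the current point, so that all of them change in every cycle. Here they are independent variables. A scale factor is changed only if this raises a certain potential by a fixed amount, and the same potential measures the progress of the method. Thus one estimate bounds both the number of rank one updates and the number of subgradients.

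This matrix does not approximate the Hessian. In Section 4 we obtain superlinear convergence, under local smoothness and nondegeneracy assumptions, by adding a second matrix which is updated by Ritter's formula. That coupling uses standard arguments. Throughout, rounding errors are not considered, and the constants are chosen for ease of verification. They are far too conservative for computation.

The ellipsoid method [10], [13] also uses one rank one update per cycle, but its bound is $O(n^2\log(1/\varepsilon))$ cycles for small $\varepsilon$. With $\kappa=nR/\rho$, Vaidya's method [14] solves the feasibility problem with $O(n\log\kappa)$ oracle calls and $O(n^{\omega+1}\log\kappa)$ operations, where $\omega$ is the exponent of matrix multiplication. This is the best deterministic bound known to us. Lee, Sidford and Wong [8] reduced the work to $O(n^3\log^{O(1)}\kappa)$, and Jiang, Lee, Song and Wong [4] reduced it to $O(n^3\log\kappa)$. Both methods are randomized, and the second depends on fast rectangular matrix multiplication. Our method uses neither device and replaces $\kappa$ by $2R/\rho$.

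Several ingredients come from earlier work. The logarithm of the determinant as a potential, and the deletion of cuts with small leverage, are due to Vaidya [14]. Leverages increased by a constant occur in [8]. Postponing changes of scale factors goes back to Karmarkar [6], and Khachiyan [7] changes one weight at a time in order to round a polytope. Multipliers are associated with the ellipsoid method in [1], and their use as certificates of accuracy is developed in [9].

## 2. Basic properties of scaled systems

A prime denotes transposition, $\|x\|$ is the Euclidean norm of $x\in E^n$, and $\log$ is the natural logarithm. An operation is an addition, subtraction, multiplication, division, square root or comparison of real numbers. We fix the constants

$$\delta=10^{-13},\qquad \beta=\frac1{100},\qquad \gamma=\frac{\delta}{200},\qquad K=10\,\delta^{-3/2}.$$

If $F$ is convex and $g$ is a subgradient at $c$, then every $x$ with $F(x)\le F(c)$ satisfies

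$$g'(c-x)\ge0. \tag{2.1}$$

For any $g\neq0$ we call (2.1) a cut at $c$. A cut may be multiplied by an arbitrary positive scale factor.

By a *system* we mean affine functions $\ell_i(x)=v_i'x+b_i$ and multipliers $y_i$, $i=1,\dots,m$, such that

$$B=\sum_i v_iv_i'\ \text{ is positive definite},\qquad \sum_i y_iv_i=0, \tag{2.2}$$

$$y_i\ge\delta/4\ \text{ for all } i,\qquad m\le 2n/\delta. \tag{2.3}$$

The functions $\ell_i$ will be scaled cuts or scaled faces of a cube. By (2.2) the number

$$\Gamma=\sum_i y_i\ell_i(x) \tag{2.4}$$

does not depend on $x$. Hence the polytope on which all $\ell_i$ are nonnegative is small if $\det B$ is large and $\Gamma$ is not. We set

$$H=B^{-1},\qquad P_{ik}=v_i'Hv_k,\qquad \tau_i=P_{ii},\qquad w_i=\tau_i+\delta,\qquad q_i=\frac{w_i}{y_i}.$$

The number $\tau_i$ is the leverage of $v_i$. The potential of the system is

$$\Psi=\frac12\log\det B-\Gamma-\sum_i\Bigl(\frac{w_i^2}{y_i}+\beta y_i\Bigr)-250\,\delta m. \tag{2.5}$$

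To *scale the index $i$ by $\theta>0$* means to replace $\ell_i$ by $\theta\ell_i$ and $y_i$ by $y_i/\theta$. This preserves (2.2) and $\Gamma$, and it adds $(\theta^2-1)v_iv_i'$ to $B$. The sum in (2.5) is designed so that a suitable scaling increases $\Psi$ whenever some $q_i$ is too large or too small.

Next we consider changes of the multipliers. If $\Gamma$ is evaluated at a fixed point $x$, the derivative of $\Psi$ with respect to $y_i$ is $q_i^2-\beta-\ell_i(x)$. In general no $x$ makes all these derivatives vanish. We therefore minimize the quadratic model

$$Q(x)=\frac12\sum_i\bigl(\ell_i(x)+\beta-q_i^2\bigr)^2,$$

whose Hessian is $B$. Its minimizer, the *center* of the system, is obtained from any $x$ by the variable metric step

$$c=x-H\nabla Q(x)=H\sum_i(q_i^2-\beta-b_i)v_i. \tag{2.6}$$

The residual vector $r\in E^m$ satisfies

$$r_i=q_i^2-\beta-\ell_i(c),\qquad \sum_i r_iv_i=0. \tag{2.7}$$

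With $\varphi_i(y)=w_i^2/y+(\beta+\ell_i(c))\,y$ we can write

$$\Psi=\frac12\log\det B-\sum_i\varphi_i(y_i)-250\,\delta m. \tag{2.8}$$

We collect some algebraic facts. From $BH=I$ we obtain, for every $v\in E^n$,

$$v=\sum_k(v_k'Hv)\,v_k,\qquad \sum_k(v_k'Hv)^2=v'Hv. \tag{2.9}$$

The matrix $(P_{ik})$ is an orthogonal projection of rank $n$. Thus

$$0\le\tau_i\le1,\qquad \sum_i\tau_i=n,\qquad P_{ik}^2\le\tau_i\tau_k,\qquad \sum_{k\ne i}P_{ik}^2=\tau_i(1-\tau_i). \tag{2.10}$$

If $B^+=B+\alpha vv'$ and $1+\alpha v'Hv>0$, then $B^+$ is positive definite, and

$$\det B^+=(1+\alpha v'Hv)\det B,\qquad H^+=H-\frac{\alpha\,Hvv'H}{1+\alpha v'Hv}. \tag{2.11}$$

For every vector $v_k$ which is left unchanged, the new leverage is

$$\tau_k^+=\tau_k-\frac{\alpha\,(v_k'Hv)^2}{1+\alpha v'Hv}. \tag{2.12}$$

Two lemmas will be needed later. The first estimates the effect of a small change of the multipliers.

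**Lemma 1**

Suppose that $q_k\le2$ for all $k$, and let $h\in E^m$ with $\|h\|\le\delta/10$. Then

i) $y_k+h_k\ge y_k/2\ge\delta/4$ for all $k$.

ii) $\displaystyle\sum_k\bigl(\varphi_k(y_k+h_k)-\varphi_k(y_k)\bigr)\le-r'h+16\|h\|^2/\delta$.

iii) If $\|r\|\le1$, the sum in ii) is at most $\delta$.

**Proof:**

Since $y_k\ge w_k/2\ge\delta/2$, part i) is clear. Part ii) follows from part i) and the identity

$$\varphi_k(y_k+h_k)-\varphi_k(y_k)=-r_kh_k+\frac{q_k^2h_k^2}{y_k+h_k}.$$

For $\|r\|\le1$ the bound in ii) is at most $0.1\,\delta+0.16\,\delta$. ∎

The second lemma shows that $\Psi$ measures progress. For $T\ge1$ let

$$S(T)=\Bigl\{x\ \Big|\ \sum_i y_i|\ell_i(x)|\le T\,\Gamma\Bigr\}.$$

By (2.4), $S(1)$ is the set on which all $\ell_i$ are nonnegative.

**Lemma 2**

i) $\operatorname{vol}S(T)\le(2TK)^n\exp(-\Psi)$.

ii) If $S(1)$ contains a ball of radius $\rho>0$, then $\rho^n\le K^n\exp(-\Psi)$.

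**Proof:**

We may assume that $\Gamma\ge0$, since otherwise $S(T)$ is empty. By (2.3),

$$\binom mn\le(3m/n)^n\le(6/\delta)^n.$$

The Cauchy-Binet formula therefore yields a set $I$ of $n$ indices such that $D=|\det(v_i)_{i\in I}|$ satisfies $D^2\ge(\delta/6)^n\det B$. Since $\Gamma^n/n!\le\exp\Gamma$ and $\Psi\le\frac12\log\det B-\Gamma$, we have

$$\Bigl(\frac4\delta\Bigr)^n\frac{\Gamma^n}{n!\,D}\le\bigl(4\sqrt6\,\delta^{-3/2}\bigr)^n\exp(-\Psi)\le K^n\exp(-\Psi). \tag{2.13}$$

i) Every $x\in S(T)$ satisfies $\sum_{i\in I}|\ell_i(x)|\le4T\Gamma/\delta$. This inequality defines a set of volume $(8T\Gamma/\delta)^n/(n!\,D)$, and (2.13) applies.

ii) At the center $z$ of the ball we have $\ell_i(z)\ge\rho\|v_i\|$. Hence $\rho\sum_{i\in I}\|v_i\|\le4\Gamma/\delta$. By Hadamard's inequality and the inequality of the arithmetic and geometric means,

$$\rho^nD\le\prod_{i\in I}\rho\|v_i\|\le\Bigl(\frac{4\Gamma}{\delta n}\Bigr)^n\le\Bigl(\frac4\delta\Bigr)^n\frac{\Gamma^n}{n!}.$$

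Again (2.13) applies. ∎

## 3. Convergence

Let $C$ be the cube with center $x_0$ and side $2R$ whose edges are parallel to the axes. The initial system consists of the $2n$ functions

$$1\pm\frac{(x-x_0)_k}{R},\qquad k=1,\dots,n,$$

each with the multiplier $1/2$. Here $B=2R^{-2}I$, $\tau_i=1/2$ and $\Gamma=n$. The initial potential is therefore

$$\Psi_0=n\Bigl(\tfrac12\log2-\log R-1-(1+2\delta)^2-\beta-500\,\delta\Bigr)\ge-n\log R-2n. \tag{3.1}$$

The algorithm has access to an oracle which, given a point $c$, returns a vector $g\ne0$. For the moment nothing else is assumed about the oracle. Each cycle starts from a system together with its matrix $H$ and its leverages.

**Algorithm 1**

Compute $q$, $c$ and $r$. Carry out the first of the following steps whose condition is satisfied, and only that step. Then update $H$ and the leverages, and begin the next cycle.

*Step 1: (Reduction of a scale factor)*

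If $\max_kq_k>2$, choose an index $i$ at which the maximum is attained and scale it by $19/20$.

*Step 2: (Increase of a scale factor)*

If $q_i<1/100$ for some $i$, scale this index by $2$.

*Step 3: (Correction of the multipliers)*

If $\|r\|>1$, replace $y$ by $y+h$, where

$$h=\frac{\delta}{32}\,\frac r{\|r\|}.$$

*Step 4: (Deletion of a cut)*

If $\tau_i<\delta$ for some $i$, delete $\ell_i$ and $y_i$. For $k\ne i$ replace $y_k$ by $y_k+h_k$, where

$$h_k=\frac{y_iP_{ik}}{1-\tau_i}.$$

*Step 5: (Addition of a cut)*

Otherwise call the oracle at $c$ and append

$$\ell_{m+1}(x)=u\,g'(c-x),\qquad u=\Bigl(\frac{1000\,\delta}{g'Hg}\Bigr)^{1/2},\qquad y_{m+1}=10^4\delta.$$

For $k\le m$ replace $y_k$ by $y_k+h_k$, where $v_{m+1}=-ug$ and

$$h_k=-y_{m+1}\,v_k'Hv_{m+1}.$$

**Remark**

In all these formulas $H$, $P_{ik}$ and $\tau_i$ belong to the system at the beginning of the cycle. Quantities after the cycle will carry a superscript $+$. The center is not required to lie in $C$ or to satisfy the earlier cuts.

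**Lemma 3**

i) In Steps 3, 4 and 5 we have $\|h\|\le\delta/10$, where $h_i=0$ in Step 4.

ii) Every cycle produces a system.

iii) A cycle requires at most one rank one update of $H$, $O(n^2)$ operations and $O(n^2)$ storage.

**Proof:**

i) This is obvious for Step 3. In Step 4 we have $q_i\ge1/100$ and $w_i<2\delta$, so that

$$y_i<200\,\delta. \tag{3.2}$$

By (2.10),

$$\|h\|^2=\frac{y_i^2\tau_i}{1-\tau_i}\le8\cdot10^4\,\delta^3<\frac{\delta^2}{100}.$$

In Step 5, $v_{m+1}'Hv_{m+1}=1000\,\delta$, and (2.9) gives $\|h\|^2=10^{11}\delta^3=\delta^2/100$.

ii) The matrix $B$ remains positive definite by (2.11). The equation in (2.2) is preserved by scaling, in Step 3 by (2.7), and in Step 5 by (2.9). In Step 4 it is preserved because (2.9) implies

$$(1-\tau_i)v_i=\sum_{k\neq i}P_{ik}v_k.$$

Step 1 increases $y_i$, and Step 2 gives $y_i^+>50\,\delta$. In the other steps all $q_k\le2$, so part i) of Lemma 1 gives $y_k^+\ge\delta/4$ for the old multipliers, while $y_{m+1}=10^4\delta$. Finally, $m$ increases only if all $\tau_i\ge\delta$. In that case $m\le n/\delta$ by (2.10), and $m+1\le2n/\delta$.

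iii) By (2.6) and (2.7), the computation of $q$, $c$ and $r$ takes $O(mn+n^2)$ operations. The matrix $B$ changes by at most one term $\alpha vv'$. We compute $Hv$ and then all products $v_k'Hv$. These give $H^+$ by (2.11), the vector $h$ in Steps 4 and 5, and the leverages of the unchanged vectors by (2.12). The leverage of the one scaled or added vector is computed from its definition. All this takes $O(mn+n^2)$ operations, and $m=O(n)$. ∎

The next lemma is the essential one. Reducing a scale factor lowers the determinant and transfers leverage to all other indices. Because $q_i$ is maximal, this transfer costs nothing to first order.

**Lemma 4**

In Steps 1 and 2, $\Psi^+\ge\Psi+\gamma$.

**Proof:**

In both steps $\Gamma$ and $m$ are unchanged. Let $W=\sum_kw_k^2/y_k$.

In Step 1 we have $B^+=B-av_iv_i'$ with $a=1-(19/20)^2<1/10$. Put

$$\xi=\frac a{1-a\tau_i}\le\frac19.$$

By (2.12) and (2.10), for $k\ne i$,

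$$w_k^+=w_k+\mu_k,\qquad 0\le\mu_k=\xi P_{ik}^2\le\xi\tau_iw_k.$$

Since the sum of the leverages is constant, $w_i^+=w_i-\mu$, where

$$\mu=\sum_{k\ne i}\mu_k=\xi\tau_i(1-\tau_i),\qquad \frac{\mu}{w_i}\le\xi(1-\tau_i)\le a<\frac1{10}. \tag{3.3}$$

Using $q_k\le q_i$, we find that the indices $k\ne i$ contribute to $W^+-W$ the amount

$$\sum_{k\ne i}q_k\mu_k\Bigl(2+\frac{\mu_k}{w_k}\Bigr)\le q_i\mu\,(2+\xi\tau_i). \tag{3.4}$$

The index $i$ contributes

$$\frac{\frac{19}{20}(w_i-\mu)^2-w_i^2}{y_i}=-q_i\mu\Bigl(2-\frac\mu{w_i}\Bigr)-\frac{q_iw_i}{20}\Bigl(1-\frac\mu{w_i}\Bigr)^2. \tag{3.5}$$

We add (3.4) and (3.5). By (3.3), $\xi\tau_i+\mu/w_i\le\xi$. Since $q_i>2$, we obtain

$$W^+-W\le q_i\mu\xi-\frac{0.81}{20}\,q_iw_i\le\Bigl(\frac1{90}-0.0405\Bigr)q_iw_i\le-0.058\,w_i.$$

By the concavity of the logarithm, the change in $\frac12\log\det B$ is

$$\tfrac12\log(1-a\tau_i)\ge\tau_i\log\tfrac{19}{20}\ge-0.052\,w_i.$$

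The term $\beta y_i$ increases by $\beta y_i/19<0.001\,w_i$. Altogether,

$$\Psi^+-\Psi\ge0.005\,w_i\ge\gamma.$$

In Step 2 we have $B^+=B+3v_iv_i'$. The determinant does not decrease, $w_k^+\le w_k$ for $k\ne i$, and $w_i^+\le4w_i$. Since $y_i^+=y_i/2$,

$$W^+-W\le31\,q_i^2y_i\le0.0031\,y_i.$$

The term $\beta y_i$ decreases by $0.005\,y_i$. As $y_i>100\,\delta$, it follows that $\Psi^+-\Psi\ge0.19\,\delta>\gamma$. ∎

**Lemma 5**

In Steps 3, 4 and 5, $\Psi^+\ge\Psi+\gamma$.

**Proof:**

By (2.4) we may evaluate both $\Gamma$ and $\Gamma^+$ at the center $c$ of the old system. All $q_k\le2$, so Lemma 1 applies to $h$.

In Step 3 only the multipliers change. By (2.8) and part ii) of Lemma 1,

$$\Psi^+-\Psi\ge\frac{\delta}{32}\|r\|-\frac{\delta}{64}\ge\frac\delta{64}>\gamma.$$

In Steps 4 and 5 we have $\|r\|\le1$. We first change the old multipliers with the numbers $w_k$ held fixed. By part iii) of Lemma 1 this increases the sum in (2.8) by at most $\delta$. It remains to account for the other changes.

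In Step 4 the change in $\frac12\log\det B$ is $\frac12\log(1-\tau_i)\ge-\delta$. By (2.7) and (3.2), the term deleted from the sum is

$$\varphi_i(y_i)=y_i(2q_i^2-r_i)\ge-y_i\ge-200\,\delta.$$

For $k\ne i$ the number $w_k$ increases by $\mu_k=P_{ik}^2/(1-\tau_i)$. By (2.10), $\mu_k\le w_k$ and $\sum_{k\neq i}\mu_k=\tau_i<\delta$. This increases the sum by

$$\sum_{k\ne i}\frac{\mu_k(2w_k+\mu_k)}{y_k+h_k}\le\sum_{k\neq i}6\,q_k\mu_k\le12\,\delta.$$

Since $m$ decreases by one,

$$\Psi^+-\Psi\ge(250-1-1-200-12)\,\delta=36\,\delta.$$

In Step 5 the change in $\frac12\log\det B$ is $\frac12\log(1+1000\,\delta)\ge499\,\delta$. None of the old numbers $w_k$ increases. Because $w_{m+1}^+\le1001\,\delta$ and $\ell_{m+1}(c)=0$, the new term of the sum is at most

$$\frac{(1001\,\delta)^2}{10^4\delta}+\beta\cdot10^4\delta\le201\,\delta.$$

Since $m$ increases by one,

$$\Psi^+-\Psi\ge(499-1-201-250)\,\delta=47\,\delta.\qquad∎$$

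We now obtain the main result of the paper.

**Theorem 1**

Let Algorithm 1 be run with an arbitrary oracle. Let $C_j$ be the set of all points of $C$ which satisfy every cut (2.1) made in the first $j$ cycles, including those deleted later. Then

i) The first $j$ cycles require at most $j$ oracle calls, at most $j$ rank one updates and $O(jn^2)$ operations.

ii) $\operatorname{vol}C_j\le\exp(50n-\gamma j)\operatorname{vol}C$.

iii) Every ball contained in $C_j$ has radius at most $R\exp(50-\gamma j/n)$.

**Proof:**

Part i) follows from Lemma 3. By Lemmas 4 and 5, the potential after $j$ cycles satisfies $\Psi_j\ge\Psi_0+\gamma j$. Since $\log K<48$, inequality (3.1) gives

$$K^n\exp(-\Psi_j)\le R^n\exp(50n-\gamma j). \tag{3.6}$$

Every function of the current system is a positive multiple of an initial function or of the left hand side of a cut. Hence $C_j\subset S(1)$. Parts ii) and iii) follow from Lemma 2, (3.6) and $\operatorname{vol}C=(2R)^n$. ∎

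A separation oracle for a convex set $X\subset C$ either confirms that $c\in X$ or returns a cut at $c$ which holds on $X$. As long as no center belongs to $X$ we have $X\subset C_j$. Therefore, once

$$j>\frac n\gamma\Bigl(50+\log\frac R\rho\Bigr),$$

either a point of $X$ has been found or $X$ contains no ball of radius $\rho$.

For minimization we also use the multipliers. Let $X\subset C$ be a compact convex set with interior points, given by a separation oracle. Let $g:X\to E^n$ be a mapping and $V\geq0$ a number such that

$$g(c)'(x-c)\le V\qquad\text{for all }c,x\in X. \tag{3.7}$$

In Step 5 we use a separating cut if $c\notin X$, and the vector $g(c)$ if $c\in X$. We stop if $g(c)=0$. Let $J$ be the set of indices of the current system which arose from centers in $X$. For $i\in J$ we have

$$\ell_i(x)=u_i\,g(c_i)'(c_i-x),\qquad c_i\in X,\quad u_i>0.$$

Keeping $c_i$ and $u_i$ does not affect the bounds of Lemma 3. We define

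$$\Lambda=\sum_{i\in J}y_iu_i,\qquad \lambda_i=\frac{y_iu_i}{\Lambda},\qquad \bar x=\sum_{i\in J}\lambda_ic_i.$$

**Theorem 2**

Let (3.7) hold, let $0<\varepsilon\le1$, and suppose that the algorithm has performed

$$j>\frac1\gamma\Bigl(50n+n\log\frac3\varepsilon+\log\frac{\operatorname{vol}C}{\operatorname{vol}X}\Bigr) \tag{3.8}$$

cycles without finding a zero of $g$. Then $\Lambda>0$, and the following statements hold.

i) $\displaystyle\sum_{i\in J}\lambda_i\,g(c_i)'(c_i-x)\le\Gamma/\Lambda\le\varepsilon V$ for all $x\in X$.

ii) If $F$ is convex on $E^n$ and $g(c)$ is a subgradient of $F$ at $c$ for every $c\in X$, then

$$F(\bar x)-\min_XF\le\varepsilon\,\bigl(\max_XF-\min_XF\bigr).$$

iii) If $g$ is monotone, then $g(x)'(\bar x-x)\le\varepsilon V$ for all $x\in X$.

**Proof:**

Let $x\in X$. For $i\notin J$ we have $\ell_i(x)\ge0$. For $i\in J$ we have $\ell_i(x)\ge-u_iV$, and hence $|\ell_i(x)|\le\ell_i(x)+2u_iV$. Thus

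$$\sum_iy_i|\ell_i(x)|\le\Gamma+2\Lambda V. \tag{3.9}$$

If $\Gamma>\varepsilon\Lambda V$, then (3.9) shows that $X\subset S(3/\varepsilon)$. Lemma 2 and (3.6) then give

$$\operatorname{vol}X\le(3/\varepsilon)^n\exp(50n-\gamma j)\operatorname{vol}C,$$

which contradicts (3.8). Therefore $\Gamma\le\varepsilon\Lambda V$. If $\Lambda=0$, then by (3.9) all $\ell_i$ vanish on $X$. This is impossible because $X$ has interior points and $B$ is positive definite.

Part i) now follows from $\sum_{i\in J}y_i\ell_i(x)\le\Gamma$.

In part ii), condition (3.7) holds with $V=\max_XF-\min_XF$, and the algorithm does not depend on $V$. The assertion follows from part i) and

$$F(\bar x)-F(x)\le\sum_{i\in J}\lambda_i\bigl(F(c_i)-F(x)\bigr)\le\sum_{i\in J}\lambda_i\,g(c_i)'(c_i-x).$$

Part iii) follows from part i) and $g(x)'(c_i-x)\le g(c_i)'(c_i-x)$. ∎

For $X=C$, part ii) is the bound stated in the introduction. The quotient $\Gamma/\Lambda$ is an error bound which is available during the computation.

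## 4. Superlinear convergence

We now turn to the unconstrained minimization of a convex function $F:E^n\to E^1$ when no cube containing a minimizer is known. An evaluation at a point provides the function value and one subgradient.

We run Algorithm 1 in stages $k=0,1,2,\dots$, with subgradients as the answers of the oracle. Stage $k$ starts from the initial system of the cube with center $x_0$ and side $2R_k$ and lasts $N_k$ cycles, where

$$R_k=2^{2^k},\qquad N_k=52\,n\,2^k/\gamma.$$

Each cycle is accompanied by a trial step based on the update of [11]. As in the BFGS method without line search in [3], an unsuccessful trial is used only to update the matrix.

A cycle starts from a point $x_j$, its function value, a subgradient $g_j$ and a symmetric positive definite matrix $M_j$. The choice of $x_0$ and $M_0$ is arbitrary. The algorithm stops with a minimizer as soon as a zero subgradient is found.

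**Algorithm 2**

*Step 1: (Computation of a trial point)*

Set

$$s_j=M_jg_j,\qquad \sigma_j=\min\Bigl\{1,\frac{\|g_j\|^{1/2}}{\|s_j\|}\Bigr\},\qquad \hat x_j=x_j-\sigma_js_j.$$

Evaluate $F(\hat x_j)$ and a subgradient $\hat g_j$ at $\hat x_j$.

*Step 2: (Computation of $M_{j+1}$)*

Choose any $t\in[0,1]$ and set

$$p_j=\frac{s_j}{\|s_j\|},\qquad \nu_j=F(\hat x_j)-F(x_j)+\frac12(g_j+\hat g_j)'(x_j-\hat x_j),$$

$$d_j=\frac{g_j-\hat g_j}{\|\sigma_js_j\|}+\frac{2(t-1)\nu_j}{2t+(1-t)\|\sigma_js_j\|^2}\,p_j. \tag{4.1}$$

If $d_j'p_j\le0$, let $M_{j+1}=M_j$. Otherwise let

$$M_{j+1}=\Bigl(I-\frac{p_jd_j'}{d_j'p_j}\Bigr)M_j\Bigl(I-\frac{d_jp_j'}{d_j'p_j}\Bigr)+\frac{p_jp_j'}{d_j'p_j}. \tag{4.2}$$

*Step 3: (Computation of $x_{j+1}$)*

Perform the next cycle of the staged Algorithm 1. Let $x_{j+1}$ be a point with the least function value among $x_j$, $\hat x_j$ and the center evaluated in this cycle, if there is one. Let $g_{j+1}$ be the subgradient already computed at that point.

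Formula (4.2) is a correction of rank at most two. Thus a cycle of Algorithm 2 requires at most two evaluations and $O(n^2)$ operations. It involves no line search and no constant which depends on $F$.

**Theorem 3**

Let $F$ be convex, $z\in E^n$ and $\varepsilon>0$. Put $\Omega=\max\{F(x)-F(z)\mid\|x-z\|\le1\}$. Unless Algorithm 2 has stopped with a minimizer,

$$F(x_j)\le F(z)+\varepsilon\qquad\text{for all}\qquad j\ge\frac{208\,n}{\gamma}\,\log_2\Bigl(2+\|z-x_0\|+\frac\Omega\varepsilon\Bigr).$$

**Proof:**

Let $A=2+\|z-x_0\|+\Omega/\varepsilon$, and let $k$ be the least index with $R_k\ge A$. Then $2^k\le2\log_2A$. Hence stage $k$ is completed within $2N_k\le(208\,n/\gamma)\log_2A$ cycles.

The ball with center $z$ and radius $1/R_k$ lies in the cube of stage $k$. Moreover,

$$R_k\exp(50-\gamma N_k/n)\le R_k\exp(-2\cdot2^k)<1/R_k.$$

By part iii) of Theorem 1, some point $x$ of this ball violates a cut made at a center $c$ of stage $k$. By convexity,

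$$F(c)<F(x)\le F(z)+\Omega/R_k\le F(z)+\varepsilon.$$

Step 3 ensures that $F(x_j)\le F(c)$ for all later $j$. ∎

For superlinear convergence we need a local form of the assumptions in [11].

**Assumption 1**

$F$ is convex and has a minimizer $z$. In a neighborhood of $z$ it is twice differentiable, and its Hessian $G(x)$ satisfies a Lipschitz condition with constant $L$. The matrix $G=G(z)$ is positive definite.

We use the following result of Byrd and Nocedal [2, Theorem 3.2]. It does not require the vectors $p_j$ to be directions between consecutive iterates.

**Lemma 6**

Let $G$ and $M_0$ be symmetric and positive definite, and let $M_j$ be generated by (4.2) from vectors with

$$\|p_j\|=1,\qquad d_j'p_j>0,\qquad \sum_j\|d_j-Gp_j\|<\infty.$$

Then the sequences $\{M_j\}$ and $\{M_j^{-1}\}$ are bounded, and $\|(M_j^{-1}-G)p_j\|\to0$.

**Theorem 4**

Let Assumption 1 be satisfied. Then Algorithm 2 either stops at $z$, or $x_j\to z$ and

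$$\frac{\|x_{j+1}-z\|}{\|x_j-z\|}\to0\qquad\text{as }j\to\infty.$$

**Proof:**

Suppose that the algorithm does not stop. By Theorem 3, $F(x_j)-F(z)=O(\zeta^j)$ for some $0<\zeta<1$. Near $z$ there are constants $0<\eta_1\le\eta_2$ such that

$$\eta_1\|x-z\|^2\le F(x)-F(z)\le\eta_2\|x-z\|^2. \tag{4.3}$$

By convexity, $F(x)-F(z)$ is bounded away from zero outside any neighborhood of $z$. Hence $\|x_j-z\|$ and $\|g_j\|$ tend to zero geometrically. So does $\|\sigma_js_j\|\le\|g_j\|^{1/2}$.

Let $j$ be large. The first term in (4.1) is the mean of $G(x)p_j$ over the segment from $\hat x_j$ to $x_j$. The number $\nu_j$ is the error of the trapezoidal rule for the derivative of $F$ along this segment, so that $|\nu_j|\le L\|\sigma_js_j\|^3/12$. For every $t\in[0,1]$, the second term in (4.1) has norm at most $2|\nu_j|/\|\sigma_js_j\|^2$. Consequently,

$$\|d_j-Gp_j\|\le L\bigl(\|x_j-z\|+2\|\sigma_js_j\|\bigr).$$

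The right hand side is summable. In particular $d_j'p_j>0$ for all large $j$, and Lemma 6 applies from some index on.

It follows that $\|s_j\|=O(\|g_j\|)=O(\|x_j-z\|)$. Therefore $\sigma_j=1$ for all large $j$. Since $g_j=M_j^{-1}s_j$, we obtain

$$G(\hat x_j-z)=\bigl(G(x_j-z)-g_j\bigr)+(M_j^{-1}-G)s_j=o(\|x_j-z\|).$$

Finally, $F(x_{j+1})\le F(\hat x_j)$ and (4.3) give

$$\|x_{j+1}-z\|\le(\eta_2/\eta_1)^{1/2}\,\|\hat x_j-z\|=o(\|x_j-z\|).\qquad∎$$
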